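# Deviation bounds and heavy tails for time averages of quantum Markov flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homodyne signal of an open quantum system is the sum of a Brownian noise and the time integral of a Heisenberg observable. Divided by the time $t$, both the signal and the noise concentrate exponentially fast. We ask whether the same holds for their difference, the noiseless time average. For every finite dimensional primitive quantum Markov semigroup, dilated in the vacuum without scattering term, we compute the limit of $t$ times the tail probability of this average. The limit can be positive, even for two qubits under KMS detailed balance, and Chebyshev's inequality then gives the true order of decay. Under GNS detailed balance we prove instead a finite time exponential bound in terms of the non-commutative Dirichlet form. We also prove Gaussian concentration for asymptotically complete semigroups, which are generic when there are at least two noise channels.

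## 1 Introduction

Let $s\mapsto X_s$ be an irreducible Markov process on a finite set, with stationary law $\pi$ and Dirichlet form $\mathcal E$. The time average of a function $f$ converges to $\pi(f)$, and by the theory of Donsker and Varadhan [2] a fixed error is exponentially unlikely. Wu [3] showed that this holds at every finite time:

$$
\mathbb P_\pi\Big(\frac1t\int_0^t f(X_s)\,ds\ge x\Big)\le \exp\Big(-t\inf\big\{\mathcal E\big(\sqrt{d\nu/d\pi}\big):\ \nu(f)\ge x\big\}\Big). \tag{1.1}
$$

Any functional inequality that bounds $\mathcal E$ from below then gives a concentration inequality [4].

Benoist, Hänggli and Rouzé [1] found a non-commutative version of (1.1). They work with the signals recorded in quantum optics, and explicitly set aside the analogue of $\int_0^tf(X_s)\,ds$. Such an analogue is nevertheless present in their model, and it is the subject of this paper.

**Quantum setup.** Let $t\mapsto e^{t\mathcal L}$ be a primitive quantum Markov semigroup (QMS) on a finite dimensional system, with invariant state $\sigma$ and Lindblad operators $L_1,\dots,L_k$. Let $U_t$ be its Hudson–Parthasarathy dilation, taken as in [1] without scattering term. For a unit vector $u\in\mathbb R^k$, the homodyne signal is the operator [1, Proposition 1]

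$$
X_u(t)=\int_0^tU_s^*OU_s\,ds+B_u(t),\qquad O=\sum_ju_j(L_j+L_j^*), \tag{1.2}
$$

where $B_u$ is a Brownian motion in the vacuum $\Omega$. The bounds of [1] concern $X_u(t)/t$, and their exponents contain a term due to $B_u$. Can the noise be removed? For any observable $O$ of the system, set

$$
\bar O_t:=\frac1t\int_0^tU_s^*OU_s\,ds,\qquad m:=\operatorname{Tr}[\sigma O].
$$

We study the spectral distribution $\mathbb P_\rho$ of this bounded self-adjoint operator in the state $\rho\otimes|\Omega\rangle\langle\Omega|$. If $X_u(t)$ and $B_u(t)$ commuted, exponential concentration would follow from a union bound. In general they do not.

The large deviation and concentration results of [1, 5, 6, 7] concern measurement records, which are commutative processes. The operator $\sqrt t(\bar O_t-m)$ is one of the fluctuation operators of Guţă and Kiukas [8]. They computed its limiting variance, which gives the quantum Fisher information of a Hamiltonian perturbation and implies the Chebyshev bound $\mathbb P_\rho(|\bar O_t-m|\ge r)=\mathcal O(1/t)$. Exponential estimates are known for quadratic observables of linear Gaussian systems [9] and for martingales in tracial algebras [10, 11]. We are not aware of a result that goes beyond the Chebyshev bound for a general primitive QMS.

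**Summary of main results.** To every primitive QMS and every observable we attach finitely many numbers $\mu$, which we call *echo values*, and weights $w_\mu\ge0$. Both are computed by linear algebra from the Lindblad data. Theorem 1 states that for all $\rho$ and $r>0$,

$$
\lim_{t\to\infty}t\,\mathbb P_\rho(\bar O_t-m\ge r)=\sum_{\mu>m+r}w_\mu\,\frac{\mu-m-r}{r(\mu-m)^2}. \tag{1.3}
$$

Theorem 4 gives a primitive, KMS symmetric generator on two qubits, and an observable as in (1.2), for which this limit is positive. Thus $\bar O_t$ can have tails of exact order $1/t$, although it is the difference of two observables with Gaussian tails.

The answer changes under GNS detailed balance. In that case Theorem 2 gives the counterpart of (1.1), with no noise term and no dimensional factor:

$$
\mathbb P_\sigma(\bar O_t\ge x)\le\exp\Big(-t\inf\big\{\mathcal E(\sigma^{-1/4}\sqrt\varrho\,\sigma^{-1/4}):\ \operatorname{Tr}[\varrho\,\widetilde O]\ge x\big\}\Big).
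$$

Here $\varrho$ runs over states, $\mathcal E$ is the Dirichlet form of [1], and $\widetilde O$ is a modular twist of $O$, equal to $O$ when $[O,\sigma]=0$. The two notions of detailed balance are therefore separated by exponential against polynomial decay.

Finally, Theorem 3 gives Gaussian concentration without any symmetry when the QMS is asymptotically complete. If neither Theorem 2 nor Theorem 3 applies and the limit (1.3) vanishes, we obtain only the bound $o(1/t)$.

Several tools come from earlier work. Echo values are defined through a continuous time version of the extended transition operator [13] from the scattering theory of Kümmerer and Maassen [12]. Theorem 2 uses the multivariate Golden–Thompson inequality [14], which was applied to matrix valued functions of classical Markov chains in [15]. The modular twist appears in the static concentration bounds of [16, 17]. Cluster expansions were used for spatial averages in quantum spin systems in [18].

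**Layout of the paper.** Section 2 introduces the flow, the Dirichlet form and the extended semigroup. Theorems 1–3 are stated in Section 3 and proved in Section 4. Section 5 derives concentration inequalities from functional inequalities, and Section 6 treats the two-qubit example. Appendix A contains a discretization lemma.

## 2 Notations and preliminaries

Let $\mathcal H$ be a Hilbert space of finite dimension $d\ge2$, and let $\mathcal M=\mathcal B(\mathcal H)$, with unit $\mathbb 1$. We write $\|\cdot\|$ for both operator and Hilbert space norms, and $D(\cdot\|\cdot)$ for the relative entropy.

### 2.1 Quantum stochastic flows

Let $\Gamma$ be the symmetric Fock space over $L^2(\mathbb R_+;\mathbb C^k)$, with vacuum $\Omega$ and annihilation processes $A_1,\dots,A_k$. Both $\Gamma$ and $\Omega$ factorize over disjoint time intervals. Given $H=H^*$ and $L_1,\dots,L_k$ in $\mathcal M$, put

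$$
G=-iH-\tfrac12\sum_jL_j^*L_j,\qquad \mathcal L(X)=G^*X+XG+\sum_jL_j^*XL_j .
$$

We always assume that $\mathcal L$ is *primitive*: it has a unique invariant state $\sigma$, and $\sigma$ has full rank. Then $e^{t\mathcal L}(X)\to\operatorname{Tr}[\sigma X]\mathbb 1$ exponentially fast.

Let $U_{t,s}$ be the unitary solution [19] of

$$
dU_{t,s}=\Big(G\,dt+\sum_j\big(L_j\,dA_j^*-L_j^*\,dA_j\big)\Big)U_{t,s},\qquad U_{s,s}=\mathrm{id}.
$$

Set $U_t=U_{t,0}$, $\theta_{s,t}(X)=U_{t,s}^*XU_{t,s}$ and $\theta_t=\theta_{0,t}$. Maps are tacitly extended by the identity to the factors of $\Gamma$ that they do not involve. With this convention $\theta_t=\theta_s\circ\theta_{s,t}$. Moreover,

$$
d\theta_t(X)=\theta_t(\mathcal L X)\,dt+\sum_j\Big(\theta_t([X,L_j])\,dA_j^*+\theta_t([L_j^*,X])\,dA_j\Big). \tag{2.1}
$$

The only non-zero Itô products are $dA_j\,dA_j^*=dt$. All processes and coefficients below are bounded, locally uniformly in time, so the Itô product formula can be iterated [19, 20].

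We fix $O=O^*\in\mathcal M$ and write $S_t=t\bar O_t=\int_0^t\theta_s(O)\,ds$. The expectation in $\rho\otimes|\Omega\rangle\langle\Omega|$ is denoted by $\mathbb E_\rho$. The law of $\bar O_t$ depends on $(H,L_j)$ only through $\mathcal L$, as shown in Appendix A.

### 2.2 Dirichlet form and detailed balance

The KMS and GNS inner products on $\mathcal M$ are

$$
\langle X,Y\rangle_{\rm KMS}=\operatorname{Tr}[\sigma^{1/2}X^*\sigma^{1/2}Y],\qquad \langle X,Y\rangle=\operatorname{Tr}[\sigma X^*Y].
$$

A generator satisfies KMS or GNS detailed balance if it is symmetric for the corresponding inner product. The second condition implies the first. For a state $\varrho$ we set

$$
I(\varrho)=\mathcal E(\sigma^{-1/4}\sqrt\varrho\,\sigma^{-1/4}),\qquad \mathcal E(X)=-\operatorname{Re}\langle X,\mathcal LX\rangle_{\rm KMS}.
$$

The function $I$ is continuous and convex [1, Lemma 1].

By Alicki's theorem [21, Theorem 3.1], a GNS symmetric generator has a Lindblad form with zero Hamiltonian in which, for some real $\omega_j$ and an involution $j\mapsto j'$,

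$$
\sigma L_j\sigma^{-1}=e^{-\omega_j}L_j,\qquad L_{j'}=e^{\omega_j/2}L_j^*. \tag{2.2}
$$

### 2.3 The extended semigroup

Let $\mathcal G$ be the space $\mathcal M$ with the GNS inner product, and let $\dagger$ denote adjoints with respect to it. We let $\mathcal M$ act on $\mathcal G$ by left multiplication, so that operators on $\mathcal H\otimes\Gamma$ also act on $\mathcal G\otimes\Gamma$. Define

$$
W_{s,t}:\mathcal G\to\mathcal G\otimes\Gamma_{[s,t]},\qquad W_{s,t}\,\xi=\theta_{s,t}(\xi)(\mathbb 1\otimes\Omega),\qquad W_t=W_{0,t}.
$$

The vector $W_t\xi$ describes an echo: the system evolves forward, is kicked by $\xi$, and evolves backward. Since $\sigma$ is invariant, these maps are isometries. For $s\le t$ and $X\in\mathcal M$, the cocycle property gives

$$
W_t=W_sW_{s,t},\qquad \theta_s(X)\,W_t=W_s\,X\,W_{s,t}. \tag{2.3}
$$

Hence $\mathcal T_t(F)=W_t^\dagger FW_t$ is a QMS on $\mathcal B(\mathcal G)$, which we call the *extended semigroup*. Put $\partial_j\xi=[\xi,L_j]$. By (2.1) and the Itô rule, its generator is

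$$
\hat{\mathcal L}(F)=\mathcal L^\dagger F+F\mathcal L+\sum_j\partial_j^\dagger F\partial_j,\qquad\text{and}\qquad \mathcal L+\mathcal L^\dagger=-\sum_j\partial_j^\dagger\partial_j. \tag{2.4}
$$

Call a subspace $\mathcal V\subset\mathcal G$ *stable* if it is invariant under $\mathcal L$ and all $\partial_j$. Equivalently, $W_t\mathcal V\subset\mathcal V\otimes\Gamma$ for all $t$. The image under $\mathcal T_t$ of the projection onto $\mathcal V$ then increases with $t$.

Let $\mathcal R$ be the span of the supports of the $\mathcal T$-invariant states, and let $P$ be the projection onto $\mathcal R$. We use three standard facts about finite dimensional QMS [22].

* **(a)** Supports of invariant states are stable, and every non-zero stable subspace supports an invariant state.
* **(b)** $\mathcal T_t(P)\to\mathrm{id}$ as $t\to\infty$.
* **(c)** The fixed points of the semigroup $F\mapsto P\mathcal T_t(F)P$ on $\mathcal B(\mathcal R)$ form a $*$-algebra. Its projections are the projections onto the stable subspaces of $\mathcal R$.

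Let $\mathcal T_\infty=\lim_t\frac1t\int_0^t\mathcal T_s\,ds$. The operator $O_\infty=P\,\mathcal T_\infty(O)P$ belongs to the algebra in (c).

**Definition 1.** Let $O_\infty=\sum_\mu\mu P_\mu$ be the spectral decomposition of $O_\infty$ on $\mathcal R$. The eigenvalues $\mu$ are the *echo values* of $O$. Their weights are

$$
w_\mu=\sum_j\langle\partial_jK,Q_\mu\,\partial_jK\rangle,\qquad\text{where}\quad Q_\mu=\lim_{t\to\infty}\mathcal T_t(P_\mu),\quad K=\int_0^\infty e^{s\mathcal L}(O-m)\,ds .
$$

We have $Q_\mu\ge P_\mu$, and $\sum_\mu Q_\mu=\mathrm{id}$ by (b). Hence $Q_\mu P_{\mu'}=0$ for $\mu\ne\mu'$. Fact (b) also gives $\mathcal T_\infty(O)=\lim_t\mathcal T_t(O_\infty)=\sum_\mu\mu Q_\mu$, so that

$$
\mathcal T_\infty(O)\,P_\mu=\mu P_\mu . \tag{2.5}
$$

In particular, $\mu$ is the expectation of $O$ in any invariant state supported in $P_\mu\mathcal G$.

The line $\mathbb C\mathbb 1$ is stable, so it lies in $\mathcal R$. Since $\langle\xi,\mathcal T_t(O)\mathbb 1\rangle=\langle e^{t\mathcal L}\xi,O\rangle\to m\langle\xi,\mathbb 1\rangle$, we have $O_\infty\mathbb 1=m\mathbb 1$. By (2.4), the total weight is

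$$
v:=\sum_\mu w_\mu=2\operatorname{Re}\langle K,O-m\rangle,
$$

which is the limiting variance computed in [8].

**Definition 2.** Following [12, 13], we call $\mathcal L$ *asymptotically complete* if $\mathcal R=\mathbb C\mathbb 1$.

**Proposition 1.** *If $\mathbb 1,L_1,\dots,L_k$ generate $\mathcal M$ as a complex Lie algebra and $\sigma\ne\mathbb 1/d$, then $\mathcal L$ is asymptotically complete.*

*Proof.* By (c), the subspace $\mathcal V=\mathcal R\ominus\mathbb C\mathbb 1$ is stable, so it is a Lie ideal of $\mathcal M$. A non-zero Lie ideal contains either $\mathbb 1$ or all traceless matrices. Both are impossible, because $\operatorname{Tr}[\sigma\,\cdot\,]$ vanishes on $\mathcal V$. ∎

For $k\ge2$, these hypotheses hold on a dense open set of parameters $(H,L_j)$.

## 3 The tail probability of the time average

The proofs of the three theorems below are given in Section 4.

### 3.1 The exact tail at order $1/t$

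Let $\mathrm{Unif}[m,\mu]$ be the uniform law on the segment between $m$ and $\mu$. If $\mu=m$, it is the Dirac mass at $m$.

**Theorem 1.** *Let $\mathcal L$ be primitive. For every observable $O$ and every initial state $\rho$, as $t\to\infty$,*

$$
t\,(x-m)^2\;\mathbb P_\rho(\bar O_t\in dx)\longrightarrow\sum_\mu w_\mu\,\mathrm{Unif}[m,\mu](dx)
$$

*weakly. In particular, (1.3) holds for every $r>0$.*

The uniform law has a simple interpretation. A kick at time $s$ may change the average of $O$ over the whole past $[0,s]$ from $m$ to $\mu$. It then shifts $\bar O_t$ by $(\mu-m)s/t$, and all times $s\in[0,t]$ contribute equally to the variance.

### 3.2 Reversible semigroups: the Dirichlet form bound

Set $\widetilde O=\frac12(\sigma^{1/2}O\sigma^{-1/2}+\sigma^{-1/2}O\sigma^{1/2})$. This operator is self-adjoint and satisfies $\operatorname{Tr}[\sigma\widetilde O]=m$.

**Theorem 2.** *Let $\mathcal L=i[H,\cdot\,]+\mathcal L_0$ be primitive, where $\mathcal L_0$ is a GNS symmetric generator and $[H,\sigma]=0$. For every observable $O$ and every $t>0$,*

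$$
\ln\mathbb E_\sigma\big[e^{t\bar O_t}\big]\le t\max_\varrho\big\{\operatorname{Tr}[\varrho\,\widetilde O]-I(\varrho)\big\}. \tag{3.1}
$$

*Consequently, for every state $\rho$ and every $x\in\mathbb R$,*

$$
\mathbb P_\rho(\bar O_t\ge x)\le\|\sigma^{-1/2}\rho\,\sigma^{-1/2}\|\,\exp\Big(-t\inf\big\{I(\varrho):\operatorname{Tr}[\varrho\,\widetilde O]\ge x\big\}\Big). \tag{3.2}
$$

*Remark 1.* Suppose that $H=0$, $[O,\sigma]=0$ and $O$ is not a scalar, and apply (3.1) to $\lambda O$. The maximum is the top eigenvalue of the operator (4.3) below. By second order perturbation theory it equals $\lambda m+\lambda^2v/2+\mathcal O(\lambda^3)$. Since $v>0$ is the true limiting variance, $I$ cannot be replaced in (3.1) by $cI$ for any $c>1$. We do not claim that the exponent in (3.2) is the exact large deviation rate.

### 3.3 Asymptotically complete semigroups

**Theorem 3.** *Let $\mathcal L$ be primitive and asymptotically complete, and let $O$ be an observable. There are constants $\lambda_0,c,C>0$ and a function $e(\lambda)=m\lambda+v\lambda^2/2+\cdots$, analytic for $|\lambda|<\lambda_0$, such that for all states $\rho$, all $t,r>0$ and all $\lambda\in(-\lambda_0,\lambda_0)$,*

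$$
\big|\ln\mathbb E_\rho[e^{\lambda t\bar O_t}]-t\,e(\lambda)\big|\le C,\qquad \mathbb P_\rho(|\bar O_t-m|\ge r)\le Ce^{-ctr^2}.
$$

*If $v>0$, then for all sufficiently small $r>0$,*

$$
\lim_{t\to\infty}\frac1t\ln\mathbb P_\rho(\bar O_t\ge m+r)=-\sup_{|\lambda|<\lambda_0}\{\lambda(m+r)-e(\lambda)\}.
$$

## 4 Proofs of Theorems 1–3

### 4.1 The average after a kick

Let $R\xi=\xi\rho^{1/2}\sigma^{-1/2}$ and $\Psi=R\mathbb 1\otimes\Omega$. The map $R$ commutes with every operator that comes from $\mathcal H\otimes\Gamma$. We have $\mathbb E_\rho[B]=\langle\Psi,B\Psi\rangle$ and $\theta_s(\xi)\Psi=RW_s\xi$.

**Lemma 1.** *For every $\xi\in\mathcal G$ and every polynomial $f$,*

$$
\lim_{s\to\infty}\langle RW_s\xi,\,f(\bar O_s)\,RW_s\xi\rangle=\sum_\mu f(\mu)\langle\xi,Q_\mu\xi\rangle .
$$

*Proof.* First let $\xi\in P_\mu\mathcal G$, and put $O'=O-\mu$. By (2.3),

$$
\|(S_s-\mu s)W_s\xi\|^2=2\operatorname{Re}\int_0^s\Big\langle\Big(\int_0^b\mathcal T_a(O')\,da\Big)W_{b,s}\xi,\ O'\,W_{b,s}\xi\Big\rangle\,db .
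$$

The inner integral equals $b\,\mathcal T_\infty(O')+\mathcal O(1)$, because $O'-\mathcal T_\infty(O')$ lies in the range of $\hat{\mathcal L}$. The vector $W_{b,s}\xi$ lies in $P_\mu\mathcal G\otimes\Gamma$, so $\mathcal T_\infty(O')$ annihilates it by (2.5). Therefore

$$
\|(\bar O_s-\mu)W_sP_\mu\|=\mathcal O(s^{-1/2}). \tag{4.1}
$$

Now let $\xi$ be arbitrary and fix $\tau>0$. For $s>\tau$, write

$$
RW_s\xi=\sum_\mu\phi_\mu+\phi',\qquad \phi_\mu=RW_{s-\tau}P_\mu W_{s-\tau,s}\,\xi .
$$

The remainder satisfies $\|\phi'\|^2\le\|R\|^2\langle\xi,\mathcal T_\tau(\mathrm{id}-P)\xi\rangle$.

By (4.1) and the bound $\|S_s-S_{s-\tau}\|\le\tau\|O\|$, we have $\|(\bar O_s-\mu)\phi_\mu\|\to0$ as $s\to\infty$. In particular the vectors $\phi_\mu$ are asymptotically orthogonal. By primitivity,

$$
\|RW_s\eta\|^2=\operatorname{Tr}[\rho\,e^{s\mathcal L}(\eta^*\eta)]\to\|\eta\|^2\qquad(\eta\in\mathcal G).
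$$

Thus $W_s^\dagger R^\dagger RW_s\to\mathrm{id}$, and $\|\phi_\mu\|^2\to\langle\xi,\mathcal T_\tau(P_\mu)\xi\rangle$. The lemma follows by letting $s\to\infty$, then $\tau\to\infty$, and using (b). ∎

*Proof of Theorem 1.* Subtracting a constant from $O$, we may assume $m=0$. Then $\mathcal LK=-O$. By (2.1), the self-adjoint process $M_t=S_t+\theta_t(K)-K$ satisfies

$$
dM_t=\sum_j\big(F_j(t)\,dA_j^*+F_j(t)^*\,dA_j\big),\qquad F_j(t)=\theta_t(\partial_jK).
$$

For an integer $p\ge2$, the Itô formula gives

$$
\mathbb E_\rho[M_t^p]=\sum_j\ \sum_{a+b+c=p-2}\ \int_0^t\mathbb E_\rho\big[M_s^a\,F_j(s)^*\,M_s^b\,F_j(s)\,M_s^c\big]\,ds . \tag{4.2}
$$

Let $t\ge1$ and $s\le t$. The case $p=2$ shows that $\|M_s\Psi\|=\mathcal O(t^{1/2})$. We also have $\|M_s-S_s\|\le2\|K\|$, so $\|M_s\|=\mathcal O(t)$.

Consequently, each integrand in (4.2) with $a\ge1$ or $c\ge1$ is $\mathcal O(t^{p-5/2})$. In the remaining integrand, replacing $M_s$ by $S_s$ costs $\mathcal O(t^{p-3})$. The same estimates, applied to

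$$
S_t^p-M_t^p=\sum_{a+c=p-1}S_t^a(S_t-M_t)M_t^c,
$$

give $\mathbb E_\rho[S_t^p-M_t^p]=\mathcal O(t^{p-3/2})$. Altogether,

$$
\mathbb E_\rho[S_t^p]=\sum_j\int_0^ts^{p-2}\,\big\langle RW_s\partial_jK,\ \bar O_s^{\,p-2}\,RW_s\partial_jK\big\rangle\,ds+\mathcal O(t^{p-3/2}).
$$

Dividing by $t^{p-1}$ and applying Lemma 1, we obtain

$$
t\,\mathbb E_\rho[\bar O_t^{\,p}]\longrightarrow\sum_\mu w_\mu\frac{\mu^{p-2}}{p-1}.
$$

The right-hand side is the moment of order $p-2$ of $\sum_\mu w_\mu\mathrm{Unif}[0,\mu]$. All the measures are supported in $[-\|O\|,\|O\|]$, so they converge weakly. The limit has no atom at $r>0$. We may therefore integrate $x^{-2}\mathbf 1_{x\ge r}$, which gives (1.3). ∎

### 4.2 The Dirichlet form bound

We begin with a matrix inequality. Let $\beta_0(y)=\frac\pi2(1+\cosh\pi y)^{-1}$, which is a probability density on $\mathbb R$.

**Lemma 2.** *Let $\omega$ be a full-rank density matrix and let $B_1,\dots,B_n$ be self-adjoint matrices. Put*

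$$
\widetilde B_l=\tfrac12\big(\omega^{1/2}B_l\,\omega^{-1/2}+\omega^{-1/2}B_l\,\omega^{1/2}\big),\qquad \Pi_y=e^{(1+iy)\widetilde B_n/2}\cdots e^{(1+iy)\widetilde B_1/2}.
$$

*Then*

$$
\operatorname{Tr}\big[\omega\,e^{B_1+\dots+B_n}\big]\le\int\beta_0(y)\operatorname{Tr}\big[\omega^{1/2}\,\Pi_y\,\omega^{1/2}\,\Pi_y^*\big]\,dy .
$$

*Proof.* Let $B=\sum_lB_l$, $\widetilde B=\sum_l\widetilde B_l$ and $Z=\operatorname{Tr}[\omega e^B]$. Consider the state $\psi=\omega^{1/2}e^B\omega^{1/2}/Z$. The Hiai–Petz inequality [23] states that $D(\psi\|\omega)\le\operatorname{Tr}[\omega\,g(\omega^{-1/2}\psi\,\omega^{-1/2})]$, where $g(x)=x\ln x$. Hence

$$
D(\psi\|\omega)\le Z^{-1}\operatorname{Tr}[\omega Be^B]-\ln Z=\operatorname{Tr}[\psi\widetilde B]-\ln Z .
$$

By the Gibbs variational principle, $Z\le\operatorname{Tr}\exp(\ln\omega+\widetilde B)$.

By [14, Corollary 3.3] and Jensen's inequality, self-adjoint matrices $C_l$ satisfy, in Hilbert–Schmidt norm,

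$$
\Big\|\exp\sum_lC_l\Big\|_2^2\le\int\beta_0(y)\,\Big\|\prod_le^{(1+iy)C_l}\Big\|_2^2\,dy .
$$

Apply this to the sequence $\frac14\ln\omega,\ \frac12\widetilde B_n,\dots,\frac12\widetilde B_1,\ \frac14\ln\omega$. ∎

*Proof of Theorem 2.* Choose Lindblad operators for $\mathcal L_0$ as in (2.2).

*Step 1: a stationary discrete model.* We approximate the flow by repeated interactions with thermal ancillas, in the spirit of [24]. An ancilla consists of one qubit for each $j$. Its state is $\gamma=\bigotimes_j\gamma_j$, with $\gamma_j\propto\operatorname{diag}(1,e^{\omega_j})$. Let $b_j$ be the positive multiple of $|1\rangle\langle0|$ on qubit $j$ for which $\operatorname{Tr}[\gamma\,b_j^*b_j]=\frac12$. Then $\operatorname{Tr}[\gamma\,b_jb_j^*]=\frac12e^{\omega_j}$ and $\gamma b_j\gamma^{-1}=e^{\omega_j}b_j$. Put

$$
V=\sum_j(L_j\otimes b_j+L_j^*\otimes b_j^*),\qquad u=e^{-i\tau H-i\sqrt\tau\,V},\qquad\tau=t/n .
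$$

By (2.2), $u$ commutes with $\sigma\otimes\gamma$. The partial expectation in the state $\gamma$ satisfies $\mathbb E_\gamma[V]=0$ and $\mathbb E_\gamma[VXV]=\sum_jL_j^*XL_j$.

Take $n$ ancillas, let $u_l$ be the copy of $u$ that acts on the system and ancilla $l$, and set

$$
\omega=\sigma\otimes\gamma^{\otimes n},\qquad \theta^{(n)}_l(X)=u_1^*\cdots u_l^*\,X\,u_l\cdots u_1,\qquad B_l=\tau\,\theta^{(n)}_l(O).
$$

By Lemma 4 in Appendix A, $\operatorname{Tr}[\omega e^{B_1+\dots+B_n}]\to\mathbb E_\sigma[e^{S_t}]$.

*Step 2: a transfer operator.* Every $u_l$ commutes with $\omega$, so in Lemma 2 we have $\widetilde B_l=\tau\theta_l^{(n)}(\widetilde O)$. With $a=e^{(1+iy)\tau\widetilde O/2}$, the product telescopes:

$$
\Pi_y=(u_1^*\cdots u_n^*)\,(a\,u_n)\cdots(a\,u_1).
$$

The first factor is a unitary commuting with $\omega$, so it drops out of the trace. Tracing out the ancillas one at a time gives

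$$
\operatorname{Tr}[\omega^{1/2}\Pi_y\,\omega^{1/2}\Pi_y^*]=\operatorname{Tr}\big[\sigma^{1/2}(\mathrm{Ad}_a\circ\Theta)^n(\sigma^{1/2})\big],
$$

where $\mathrm{Ad}_a(\zeta)=a\zeta a^*$ and $\Theta(\zeta)=\operatorname{Tr}_{\rm anc}[\gamma^{1/4}u(\zeta\otimes\gamma^{1/2})u^*\gamma^{1/4}]$.

Since $\gamma^{1/4}u=\sigma^{-1/4}u\,(\sigma\otimes\gamma)^{1/4}$, the map $\Theta$ is a conjugate of the reduced one-step channel. Thus $\Theta=\mathrm{id}+\tau\mathcal A+\mathcal O(\tau^{3/2})$, where

$$
\mathcal A(\zeta)=\sigma^{-1/4}\mathcal L^*(\sigma^{1/4}\zeta\sigma^{1/4})\,\sigma^{-1/4}
$$

and $\mathcal L^*$ is the Hilbert–Schmidt adjoint of $\mathcal L$. It follows that

$$
(\mathrm{Ad}_a\circ\Theta)^n\to e^{t\mathcal A_y},\qquad \mathcal A_y=\mathcal A+\tfrac12\{\widetilde O,\cdot\,\}+\tfrac{iy}2[\widetilde O,\cdot\,].
$$

*Step 3: the Hermitian part.* The commutator term is anti-Hermitian for the Hilbert–Schmidt product. The Hermitian part of $\mathcal A_y$ is therefore independent of $y$ and equals

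$$
\tfrac12(\mathcal A+\mathcal A^*)+\tfrac12\{\widetilde O,\cdot\,\}. \tag{4.3}
$$

We now argue as in [1, Section 4.2]. The operator (4.3) generates a completely positive semigroup. By the Perron–Frobenius theorem, its top eigenvalue $\ell$ has an eigenvector $\sqrt\varrho$, with $\varrho$ a state. Moreover, $\operatorname{Re}\operatorname{Tr}[\zeta^*\mathcal A(\zeta)]=-\mathcal E(\sigma^{-1/4}\zeta\sigma^{-1/4})$. Hence

$$
\ell=\max_\varrho\{\operatorname{Tr}[\varrho\widetilde O]-I(\varrho)\},\qquad \operatorname{Tr}[\sigma^{1/2}e^{t\mathcal A_y}(\sigma^{1/2})]\le e^{t\ell}.
$$

The integrand in Lemma 2 is at most $e^{t\|\widetilde O\|}$, so dominated convergence proves (3.1).

Finally, apply (3.1) to $\lambda O$ with $\lambda\ge0$. By Markov's inequality, $\mathbb P_\sigma(\bar O_t\ge x)\le e^{-tJ}$, where

$$
J=\sup_{\lambda\ge0}\min_\varrho\big\{I(\varrho)+\lambda(x-\operatorname{Tr}[\varrho\widetilde O])\big\}.
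$$

Since $I$ is convex, the minimax theorem identifies $J$ with the infimum in (3.2). A general initial state is handled by the inequality $\rho\le\|\sigma^{-1/2}\rho\sigma^{-1/2}\|\,\sigma$. ∎

### 4.3 The cluster expansion

The operators $\theta_s(O)$ act on the entire past of the field. We localize them by an expansion that depends on the vector to which they are applied.

*Proof of Theorem 3.*

*Step 1: blocks.* Let $\pi_0$ be the vacuum projection on $\Gamma_{[0,T]}$. Write

$$
\theta_T(X)\,\pi_0=\Phi(X)+\Xi(X),\qquad \Phi(X)=\mathbb 1\otimes\operatorname{Tr}_{\mathcal H}[\sigma\,\theta_T(X)]\,\pi_0 .
$$

The map $\Phi$ is completely contractive, and its values act trivially on $\mathcal H$. By asymptotic completeness, $\Xi(X)(\mathbb 1\otimes\Omega)=(\mathrm{id}-P)W_TX$, which tends to $0$ as $T\to\infty$ by (b). As $\mathcal M$ is finite dimensional, we can fix $T$ such that $\|\Xi\|_{\rm cb}\le\frac1{16}$.

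Write $t=t_0+NT$ with $0\le t_0<T$, and put $t_n=t_0+nT$. We call $\mathcal H\otimes\Gamma_{[0,t_0]}$ site $0$, and $\Gamma_{[t_{n-1},t_n]}$ site $n$. Let $\vartheta_n,\Phi_n,\Xi_n$ be the copies of $\theta_T,\Phi,\Xi$ at site $n$. Then

$$
U_{t_0}S_tU_{t_0}^*=h_0+\sum_{n=1}^N\vartheta_1\cdots\vartheta_{n-1}(h_n),\qquad h_n=\int_{t_{n-1}}^{t_n}\theta_{t_{n-1},s}(O)\,ds,
$$

where $h_0=U_{t_0}S_{t_0}U_{t_0}^*$ acts on site $0$. Each $h_n$ has norm at most $T\|O\|$. After conjugation by $U_{t_0}$, the state is a product over the sites and is the vacuum at every site $n\ge1$. We denote its expectation by $\mathbb E$.

*Step 2: localization.* Let $\Lambda$ be a set of sites. For $c\ge1$, put $\chi_c=\vartheta_c$ if $c\in\Lambda$, and $\chi_c=\Xi_c$ otherwise. For $0\le b<n$, define

$$
h^\Lambda_{[b,n]}=\begin{cases}\chi_1\cdots\chi_{n-1}(h_n)&\text{if }b=0,\\ \Phi_b\,\chi_{b+1}\cdots\chi_{n-1}(h_n)&\text{if }b\ge1,\ b\notin\Lambda,\\0&\text{if }b\ge1,\ b\in\Lambda,\end{cases}
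$$

and set $h^\Lambda_{[0,0]}=h_0$. The operator $h^\Lambda_{[b,n]}$ acts only on the sites in $[b,n]$, and depends on $\Lambda$ only through $\Lambda\cap[b,n]$. Moreover,

$$
\|h^\Lambda_{[b,n]}\|\le T\|O\|\,16^{-q},\qquad q=\#\{c:\ b<c<n,\ c\notin\Lambda\}. \tag{4.4}
$$

Suppose that a vector $\psi$ is in the vacuum at all sites $c\ge1$ outside $\Lambda$. Then

$$
\vartheta_1\cdots\vartheta_{n-1}(h_n)\,\psi=\sum_{b<n}h^\Lambda_{[b,n]}\psi . \tag{4.5}
$$

To see this, go through $c=n-1,\dots,1$. If $c\notin\Lambda$, the vacuum projection at site $c$ fixes $\psi$ and commutes with the unitaries that implement $\vartheta_1,\dots,\vartheta_{c-1}$. We may therefore replace $\vartheta_c$ by $\Phi_c+\Xi_c$. The term with $\Phi_c$ is left unchanged by $\vartheta_1\cdots\vartheta_{c-1}$ and gives the summand $b=c$. We continue with the other term.

Each summand in (4.5) is in the vacuum at all sites $c\ge1$ outside $\Lambda\cup[b,n]$, so the expansion can be iterated:

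$$
\mathbb E_\rho[S_t^p]=\sum_{J_1,\dots,J_p}\mathbb E\big[h^{\Lambda_{p-1}}_{J_p}\cdots h^{\Lambda_0}_{J_1}\big],\qquad J_i=[b_i,n_i],\quad\Lambda_i=J_1\cup\dots\cup J_i,\quad \Lambda_0=\emptyset. \tag{4.6}
$$

*Step 3: a gas of intervals.* Group $J_1,\dots,J_p$ into the connected components of their intersection graph. The unions of different components are disjoint intervals. By the locality properties of Step 2, the expectation in (4.6) factorizes over the components.

For an interval $J$, let $\kappa(J)=\sum_{p\ge1}\kappa_p(J)\lambda^p/p!$, where $\kappa_p(J)$ is the part of the sum (4.6) over connected families with union $J$. Counting the ways of interleaving the components, we obtain

$$
Z_N(\lambda):=\mathbb E_\rho[e^{\lambda S_t}]=\sum_{\mathcal J}\ \prod_{J\in\mathcal J}\kappa(J), \tag{4.7}
$$

where $\mathcal J$ runs over the families of disjoint intervals of $\{0,\dots,N\}$.

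To bound $\kappa(J)$, let $q_i$ be the exponent in (4.4) for $h_{J_i}^{\Lambda_{i-1}}$. Given $\Lambda_{i-1}$, a non-zero factor is determined by $n_i\in J$ and $q_i\ge0$. Step $i$ adds at most $q_i+2$ new sites, so $|J|\le\sum_i(q_i+2)$. Since $\sum_{q\ge0}16^{-q}\,8^{q+2}=128$, we get

$$
|\kappa_p(J)|\le8^{-|J|}(C_0|J|)^p,\qquad |\kappa(J)|\le8^{-|J|}\big(e^{C_0|\lambda||J|}-1\big),\qquad C_0=128\,T\|O\| . \tag{4.8}
$$

This also justifies the resummation in (4.7), for every complex $\lambda$.

*Step 4: renewal.* If $0\notin J$, then $\kappa(J)=a_{|J|}$ depends only on $|J|$ and $\lambda$. Put $a'_0=1+\kappa(\{0\})$ and $a'_n=\kappa([0,n])$ for $n\ge1$. For fixed $t_0$ and small $z$, (4.7) gives

$$
F_\lambda(z):=\sum_{N\ge0}Z_N(\lambda)z^N=\frac{\sum_{n\ge0}a'_nz^n}{1-z-\sum_{l\ge2}a_lz^l}.
$$

By (4.8), as $\lambda\to0$ the numerator tends to $1$ and the denominator to $1-z$. The convergence is uniform in $|z|\le3$, $t_0$ and $\rho$. By Rouché's theorem, for small $\lambda$ the denominator has exactly one zero $z(\lambda)$ in $|z|\le2$. This zero is simple and analytic in $\lambda$, and $z(0)=1$.

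In Cauchy's formula for $Z_N$, move the contour to $|z|=2$. The pole contributes $(1+o(1))\,z(\lambda)^{-N}$. The remaining integral vanishes at $\lambda=0$, so it is at most $2^{-N}\sup_{|z|=2}|F_\lambda-F_0|$. Hence $Z_N(\lambda)z(\lambda)^N\to1$ as $\lambda\to0$, uniformly in $N$, $t_0$ and $\rho$.

Set $e(\lambda)=-T^{-1}\ln z(\lambda)$. Then $\ln\mathbb E_\rho[e^{\lambda S_t}]-te(\lambda)$ is analytic and uniformly bounded in a disc $|\lambda|<\lambda_0$. Cauchy's estimates give $e'(0)=m$ and $e''(0)=v$. For the Gaussian bound only $r\le2\|O\|$ matters, and it follows from Markov's inequality with $\lambda$ a small multiple of $\pm r$. The last assertion is the local Gärtner–Ellis theorem. ∎

## 5 Concentration from functional inequalities

Theorem 2 turns each lower bound on $I$ into a concentration inequality for $\bar O_t$. Let $W_1$ be the distance on states dual to a seminorm $\|\cdot\|_{\rm Lip}$ on observables, for instance one of those in [1, Section 5.1]. Let $\operatorname{osc}(X)$ be the diameter of the spectrum of $X$.

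**Corollary 1.** *Under the assumptions of Theorem 2, the following hold for all $t,r>0$ and $\lambda\in\mathbb R$.*

*(i) If $W_1(\varrho,\sigma)^2\le2C\,I(\varrho)$ for all states $\varrho$, then*

$$
\mathbb P_\sigma(\bar O_t-m\ge r)\le\exp\Big(-\frac{tr^2}{2C\|\widetilde O\|_{\rm Lip}^2}\Big).
$$

*(ii) If $g\,\|X-\operatorname{Tr}[\sigma X]\mathbb 1\|_{\rm KMS}^2\le\mathcal E(X)$ for all $X$, with $g>0$, then*

$$
\mathbb P_\sigma(\bar O_t-m\ge r)\le\exp\Big(-\frac{g\,tr^2}{\operatorname{osc}(\widetilde O)^2}\Big).
$$

*(iii) If $\alpha D(\varrho\|\sigma)\le I(\varrho)$ for all states $\varrho$, with $\alpha>0$, then*

$$
\mathbb E_\sigma\big[e^{\lambda\bar O_t}\big]\le\Big(\operatorname{Tr}\big[\sigma\,e^{\lambda\widetilde O/(\alpha t)}\big]\Big)^{\alpha t}.
$$

*Proof.* Suppose that $\operatorname{Tr}[\varrho\widetilde O]\ge m+r$. Then $r\le\|\widetilde O\|_{\rm Lip}W_1(\varrho,\sigma)$, and (3.2) gives (i).

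We also have $r\le\frac12\operatorname{osc}(\widetilde O)\|\varrho-\sigma\|_1$. Comparing the purifications $\sqrt\varrho$ and $\sqrt\sigma$ gives

$$
\tfrac14\|\varrho-\sigma\|_1^2\le1-(\operatorname{Tr}[\sqrt\varrho\sqrt\sigma])^2\le I(\varrho)/g,
$$

which proves (ii).

For (iii), apply (3.1) to $\lambda O/t$. Then use the Gibbs variational principle and the Golden–Thompson inequality. ∎

*Remark 2.* In the bound for the signal [1, Corollary 2], the denominator has the form $2(1+C\|\cdot\|_{\rm Lip}^2)$, where the $1$ comes from the Brownian motion. This term is absent in (i).

*Remark 3.* When $\alpha t$ is an integer, the right-hand side of (iii) is the Laplace transform of the mean of $\alpha t$ independent measurements of $\widetilde O$ in the state $\sigma$. In this sense, under the quantum logarithmic Sobolev inequality, a time $t$ is worth at least $\alpha t$ independent samples. For GNS symmetric generators this gives one direction of the statistical interpretation asked for in [1]. We do not prove a converse.

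## 6 Example: heavy tails under KMS detailed balance

Let $\mathcal H=\mathbb C^2\otimes\mathbb C^2$ describe a spin and an atom. Let $\mathsf X,\mathsf Y,\mathsf Z$ be the Pauli matrices of the spin. On the atom, let $\mathsf a=|0\rangle\langle1|$, $\mathsf n=\mathsf a^*\mathsf a$ and $\mathsf c=\mathsf a+\varepsilon\mathsf a^*$. Define

$$
L_1=\mathsf c+\mathsf Z,\quad L_2=\mathsf X,\quad L_3=\mathsf Y,\quad L_4=\mathsf n,\qquad H=\tfrac i2\,\mathsf Z(\mathsf c^*-\mathsf c). \tag{6.1}
$$

This is a cascade in the sense of [25]. The light emitted by the atom in the first channel drives a depolarizing spin, which does not act back on the atom. During an echo the direction of influence is reversed.

**Theorem 4.** *For $0<\varepsilon<1$, the generator (6.1) is primitive and KMS symmetric. Let $O=\mathsf X+\mathsf n$. For every initial state $\rho$ and every $r>0$,*

$$
\lim_{\varepsilon\to0}\ \lim_{t\to\infty}\ t\,\mathbb P_\rho(\bar O_t-m\ge r)=\frac{(\mu_*-r)_+}{2r\mu_*^2},\qquad\mu_*=\frac{208}{627}.
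$$

*In particular, if $0<r<\mu_*$ and $\varepsilon$ is small enough, the tail probability is asymptotic to a positive multiple of $1/t$.*

For $u=(e_2+e_4)/\sqrt2$, equation (1.2) reads $\sqrt2\,t\bar O_t=X_u(t)-B_u(t)$. The signal $X_u(t)/t$ satisfies the Gaussian bound of [1, Theorem 9]. Thus the noise cannot be removed from that result, and Theorem 2 does not extend to KMS symmetric generators.

### 6.1 Symmetry and the extended semigroup

Here $G=-\frac12(\mathsf c^*\mathsf c+\mathsf n+3)-\mathsf Z\mathsf c$. Let

$$
\sigma=\tfrac12\mathbb 1\otimes\frac{\operatorname{diag}(1,\varepsilon^2)}{1+\varepsilon^2}.
$$

Each $B\in\{G,L_1,\dots,L_4\}$ satisfies $\sigma^{1/2}B^*\sigma^{-1/2}=B$. Hence $\mathcal L$ is KMS symmetric with respect to $\sigma$, and $\sigma$ is invariant. The second identity in (2.4) needs only this invariance. It shows that an element of $\ker\mathcal L$ commutes with all $L_j$, which generate $\mathcal M$ as an algebra. Thus $\mathcal L$ is primitive, and $m=\varepsilon^2/(1+\varepsilon^2)$.

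Identify $\mathcal G$ with the Hilbert–Schmidt space through $\xi\mapsto\zeta=\xi\sigma^{1/2}$, and set

$$
p\zeta=\zeta\mathsf c^*,\quad q\zeta=\mathsf c\zeta,\quad x=[\mathsf X,\cdot\,],\quad y=[\mathsf Y,\cdot\,],\quad z=[\mathsf Z,\cdot\,],\quad\nu=[\mathsf n,\cdot\,].
$$

Then $(\partial_1,\partial_2,\partial_3,\partial_4)=(p-q-z,\,-x,\,-y,\,-\nu)$ and

$$
\mathcal L=q^\dagger p+zp-zq^\dagger-\tfrac12\big(p^\dagger p+q^\dagger q+x^2+y^2+z^2+\nu^2\big). \tag{6.2}
$$

With $\mathcal D_b(F)=b^\dagger Fb-\frac12\{b^\dagger b,F\}$, formula (2.4) becomes

$$
\hat{\mathcal L}(F)=\sum_{b\in\{p,q,x,y,z,\nu\}}\mathcal D_b(F)+p^\dagger[q+z,F]+[F,q^\dagger+z]\,p+[q^\dagger,F]\,z+z\,[F,q]. \tag{6.3}
$$

These formulas extend continuously to $\varepsilon=0$.

The space $\mathcal G$ is the orthogonal sum of the stable subspaces $\mathcal G_0=\mathbb 1\otimes M_2$ and $\mathcal G_1=\mathfrak{sl}_2\otimes M_2$. On $\mathcal G_1$, the operators $x/2,y/2,z/2$ are spin-one matrices. With $\mathcal C=\mathcal D_x+\mathcal D_y+\mathcal D_z$, we therefore have on $\mathcal G_1$

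$$
x^2+y^2+z^2=8,\quad z^3=4z,\quad\mathcal C(x)=-4x,\quad\mathcal C(z)=-4z,\quad\mathcal C(z^2)=32-12z^2 . \tag{6.4}
$$

### 6.2 The echo value and its weight

**Lemma 3.** *At $\varepsilon=0$, every $\hat{\mathcal L}$-invariant state $\langle\cdot\rangle$ supported in $\mathcal G_1$ satisfies $\langle O\rangle=\mu_*$.*

*Proof.* Equation (6.3) gives $\hat{\mathcal L}(p^\dagger p)=-p^\dagger p$, so $\langle p^\dagger p\rangle=0$. Hence every term that begins with $p^\dagger$ or ends with $p$ has zero expectation.

Taking $F=x$ and $F=z^2$ gives $\langle x\rangle=0$ and $\langle z^2\rangle=\frac83$. The compression to $\mathcal G_1$ of left multiplication by $\mathsf X$ is $x/2$, so $\langle\mathsf X\rangle=0$.

For $F=f(z)B$, where $B$ is an operator of the atom acting on the left, (6.3) yields

$$
\big\langle\,\mathcal C(f(z))\,B+f(z)(\mathcal D_{\mathsf a}+\mathcal D_{\mathsf n})(B)+zf(z)\,[\mathsf a^*-\mathsf a,B]\,\big\rangle=0 .
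$$

Let $\mathsf s=\mathsf a+\mathsf a^*$. The map $\mathcal D_{\mathsf a}+\mathcal D_{\mathsf n}$ sends $\mathsf n$ to $-\mathsf n$ and $\mathsf s$ to $-\mathsf s$. Also, $[\mathsf a^*-\mathsf a,\mathsf n]=-\mathsf s$ and $[\mathsf a^*-\mathsf a,\mathsf s]=4\mathsf n-2$. By (6.4), the choices $F=\mathsf n,\ z\mathsf s,\ z^2\mathsf n$ give

$$
\langle\mathsf n\rangle=-\langle z\mathsf s\rangle,\qquad5\langle z\mathsf s\rangle=4\langle z^2\mathsf n\rangle-\tfrac{16}3,\qquad13\langle z^2\mathsf n\rangle=32\langle\mathsf n\rangle-4\langle z\mathsf s\rangle .
$$

Solving these equations gives $\langle\mathsf n\rangle=208/627$. ∎

*Proof of Theorem 4.* Let $0<\varepsilon<1$. The projection $E_1$ onto $\mathcal G_1$ commutes with $\mathcal L$ and all $\partial_j$. Hence $\mathcal R$ splits along $\mathcal G_0\oplus\mathcal G_1$, and $\mathcal T_t(FE_1)=\mathcal T_t(F)E_1$.

On $\mathcal G_0$ we recover the extended semigroup of the atom alone, with Lindblad operators $\mathsf c$ and $\mathsf n$. The atom is asymptotically complete by Proposition 1. Thus $\mathcal R=\mathbb C\mathbb 1\oplus\mathcal R_1$, with $\mathcal R_1\subset\mathcal G_1$.

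Since $O_\infty\mathbb 1=m\mathbb 1$, the operator $O_\infty$ preserves $\mathcal R_1$. By (a) and (2.5), each of its eigenvalues on $\mathcal R_1$ is the expectation of $O$ in an invariant state supported in $\mathcal G_1$. As $\varepsilon\to0$, every limit point of such states is invariant at $\varepsilon=0$. By Lemma 3, all these eigenvalues tend to $\mu_*$, whereas $m\to0$. For small $\varepsilon$ it follows that

$$
\sum_{\mu\ne m}Q_\mu=\lim_{t\to\infty}\mathcal T_t(PE_1)=E_1 .
$$

The component of $O-m$ in $\mathcal G_1$ is $\mathsf X$, which corresponds to $\zeta_\varepsilon=\mathsf X\sigma^{1/2}$. By (2.4),

$$
\sum_{\mu\ne m}w_\mu=\sum_j\|\partial_jE_1K\|^2=2\operatorname{Re}\langle-\mathcal L^{-1}\zeta_\varepsilon,\zeta_\varepsilon\rangle .
$$

On $\mathcal G_1$ we have $\mathcal L+\mathcal L^\dagger\le-(x^2+y^2)\le-4$, so the right-hand side is continuous at $\varepsilon=0$.

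At $\varepsilon=0$, the unit vector $\zeta_0=2^{-1/2}\,\mathsf X\otimes|0\rangle\langle0|$ is orthogonal to $\zeta'=zq^\dagger\zeta_0$. By (6.2), $\mathcal L\zeta_0=-4\zeta_0-\zeta'$ and $\mathcal L\zeta'=-5\zeta'$. Hence $-\mathcal L^{-1}\zeta_0=\frac14\zeta_0-\frac1{20}\zeta'$, and $\sum_{\mu\ne m}w_\mu\to\frac12$. The theorem now follows from (1.3). ∎

## Appendix A Multi-time correlations

For $E\subset\{1,\dots,p\}$, define a map on $\mathcal M^{\otimes p}$ by

$$
\mathcal L_E=\sum_{a\in E}\mathcal L_a+\sum_{\substack{a,b\in E\\a<b}}\ \sum_j\,[L_j^*,\cdot\,]_a\,[\,\cdot\,,L_j]_b,
$$

where subscripts indicate tensor factors. Let $\operatorname{mult}:\mathcal M^{\otimes p}\to\mathcal M$ be the product map. Given times $s_1,\dots,s_p$, let $t_1\le\dots\le t_p$ be their increasing rearrangement. Put $t_0=0$ and $E_i=\{a:s_a\ge t_i\}$. Then

$$
\mathbb E_\rho\big[\theta_{s_1}(O)\cdots\theta_{s_p}(O)\big]=\operatorname{Tr}\Big[\rho\ \operatorname{mult}\circ\, e^{(t_1-t_0)\mathcal L_{E_1}}\circ\dots\circ e^{(t_p-t_{p-1})\mathcal L_{E_p}}(O^{\otimes p})\Big]. \tag{A.1}
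$$

To prove this, let the $p$ flows act on $p$ copies of $\mathcal H$ that share one field, and apply $\operatorname{mult}$ at the end. By the cocycle property and the factorization of the vacuum, the expectation is a composition of one map for each interval $[t_{i-1},t_i]$. On that interval only the flows indexed by $E_i$ evolve. By (2.1) and the Itô rule, the vacuum expectation of their ordered product has generator $\mathcal L_{E_i}$.

For all $X,Y,Z\in\mathcal M$ we have

$$
\sum_j[L_j^*,X]\,Z\,[Y,L_j]=\mathcal L(XZY)-X\mathcal L(ZY)-\mathcal L(XZ)Y+X\mathcal L(Z)Y .
$$

Hence $\mathcal L_E$ is determined by $\mathcal L$. So are the moments of $\bar O_t$, and therefore its law.

**Lemma 4.** *In the discrete model of Section 4.2, $\operatorname{Tr}[\omega\,e^{B_1+\dots+B_n}]\to\mathbb E_\sigma[e^{S_t}]$ as $n\to\infty$.*

*Proof.* We have

$$
u^*Xu=X+i\sqrt\tau\,[V,X]+\tau\big(i[H,X]-\tfrac12[V,[V,X]]\big)+\mathcal O(\tau^{3/2}).
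$$

Write $V=\sum_\alpha V_\alpha\otimes c_\alpha$. The identity $\mathbb E_\gamma[VXV]=\sum_jL_j^*XL_j$ holds for all $X$, so

$$
\sum_{\alpha,\beta}\operatorname{Tr}[\gamma\,c_\alpha c_\beta]\,V_\alpha\otimes V_\beta=\sum_jL_j^*\otimes L_j .
$$

Together with $\mathbb E_\gamma[V]=0$, this shows that one interaction of the copies indexed by $E$ with a common ancilla induces the map $\mathrm{id}+\tau\mathcal L_E+\mathcal O(\tau^{3/2})$.

The discrete correlations are therefore given by (A.1), with each $e^{\tau\mathcal L_E}$ replaced by this map. They differ from the continuous correlations by $\mathcal O(\tau^{1/2})$, uniformly over the grid times in $[0,t]$. Taking Riemann sums, all moments of $B_1+\dots+B_n$ converge to those of $S_t$. These operators have norm at most $t\|O\|$, so the exponential series converge as well. ∎
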